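\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\MV}{\mathrm{MV}}
\newcommand{\var}{\mathrm{var}}

\begin{document}
\title{A Short Proof of Sure Screening for the\\ Fused Mean-variance Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}: This paper gives a short proof of the deviation
bound and the sure screening property stated by Yan \& Tang (2016) for the
fused mean-variance filter. We regard the index as an average of functions of
$2\times S$ contingency tables, where $S$ is the number of slices, and observe
that these functions are Lipschitz in total variation. The proof has three
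features: (i) the only concentration result it uses is Hoeffding's inequality;
(ii) it estimates neither the conditional distribution functions nor the
quantiles of the response; (iii) it gives a sharper bound, with explicit
constants, in which the number of slices no longer divides the exponent.
Ranking consistency follows at once.

\bigskip
\noindent{\sl Some key words}: Contingency table; Hoeffding's inequality;
Mean-variance index; Sample quantile; Sure screening property.

\section{Introduction}

When predictors far outnumber observations, an analysis often begins by
ranking the predictors with a marginal index and discarding most of them. The
basic guarantee for this step is the sure screening property of Fan \& Lv
(2008): with high probability, no active predictor is discarded. Several
indices enjoy it without a regression model. For example, Cui, Li and Zhong
(2015) introduced the mean-variance (MV) index for a categorical response; Mai
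\& Zou (2015) treated a continuous response by slicing it at sample quantiles
and adding up Kolmogorov statistics over several slicings; Yan \& Tang (2016)
combined these two constructions into the fused mean-variance (FMV) filter.

The main theorem of Yan \& Tang (2016) bounds the failure probability of the
FMV filter by
\begin{equation}\label{target}
CKp\exp\{-cn^{1-\kappa}\Delta^2+(1+\kappa)\log n\},
\end{equation}
where $n$ is the sample size, $p$ is the number of predictors, $K$ is the
number of slicings, each slicing has $O(n^\kappa)$ slices, $\Delta$ is the
signal gap, and $C,c$ are positive constants.\footnote{We refer throughout to
the arXiv version. We have not examined the later journal version, Yan et al.\
(2018).} Their proof follows Cui et al.\ (2015). It splits the estimation error
into three terms, splits the first of these again, and controls the numerator
and denominator of each conditional distribution function. This takes five tail
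bounds, derived from the inequalities of Hoeffding and Bernstein and from
empirical process theory. A further decomposition, together with the
Dvoretzky--Kiefer--Wolfowitz inequality, compares sample quantiles with
population quantiles. That last step, their Lemma 4(iii), yields the exponent
$n^{1-2\kappa}\Delta^2$, which falls short of (\ref{target}) when $\kappa>0$.

Exponential bounds have since been obtained for related statistics. Zhang et
al.\ (2019) gave a bound for the Gini distance covariance that is free of the
number of classes, but their class labels and kernel do not depend on the
sample. Deng \& Zhang (2022) established sure screening for a sliced rank
statistic, but they slice the predictor and impose different conditions. We
know of no earlier short proof of (\ref{target}).

Our purpose is to give such a proof. It has three steps: (i) a between-slice
variance is a difference of two least-squares minima, so it is Lipschitz in the
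underlying $2\times S$ table; (ii) each table that occurs is specified by at
most $S$ observations, so one union bound controls them all; (iii) the oracle
and the sample slicing both lose little of the unsliced variance, so their cut
points need not be compared. The ingredients are classical, and what we add is
their combination. The identity behind (i) is the analysis of variance, and a
similar total-minus-within formula is used by Zhang et al.\ (2019). In (ii),
counting unions of cells is the device of Lugosi \& Nobel (1996) for
data-dependent histograms, and conditioning on the observations that specify a
set is the sample compression argument of Littlestone and Warmuth (see Floyd \&
Warmuth, 1995). In (iii), the comparison with an unsliced index is in the
spirit of Mai \& Zou (2015), and summing the variation within slices is
familiar from sliced inverse regression (Hsing \& Carroll, 1992).

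Section 2 describes the filter and its tables. Section 3 states the theorems
and derives (\ref{target}) from them. Section 4 contains closing remarks, and
the Appendix contains all the proofs.

\section{Method}

\subsection{Motivation}

Let $\{(X_{i1},\ldots,X_{ip},Y_i):1\le i\le n\}$ be independent copies of a
random vector $(X_1,\ldots,X_p,Y)$. The predictors may have any distributions.
A slicing $\bS$ divides the real line into $S$ intervals $[a_g,a_{g+1})$, where
$-\infty=a_1\le a_2\le\cdots\le a_{S+1}=\infty$. We call $a_2,\ldots,a_S$ its
cut points, and write $G=g$ when $Y$ lies in the $g$th interval.

Fix $j$. Let $P$ be the law of $(X_j,Y)$, and let $P_n$ be the empirical law of
the pairs $(X_{ij},Y_i)$. With $p_g=P(G=g)$, define the between-slice variance
\[
V^{\bS}(x)=\sum_{g=1}^S p_g\{P(X_j\le x\mid G=g)-P(X_j\le x)\}^2\in[0,1],
\]
omitting terms of zero weight. Define $\widehat p_g$ and $\widehat V^{\bS}(x)$
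in the same way from $P_n$. The sliced MV index and its estimator are
\begin{equation}\label{mv}
\MV_j^{\bS}=E\,V^{\bS}(X_j),\qquad
\widehat{\MV}_j^{\bS}=\frac1n\sum_{i=1}^n\widehat V^{\bS}(X_{ij}).
\end{equation}

The values of $I(X_j\le x)$ and $G$ divide the plane into the $2S$ cells of a
table. The total variation distance between the empirical and the population
table is
\[
\delta^{\bS}(x)=\max\{P_n(A)-P(A): A\text{ is a union of cells}\}.
\]
The following lemma shows that this one number controls the estimation error,
however small some of the slices may be.

\begin{lemma}
For every slicing $\bS$, every $x$ and every sample,

{\rm (i)} $|\int f\,dP_n-\int f\,dP|\le\delta^{\bS}(x)$ whenever $f$ takes
values in $[0,1]$ and is constant on each cell;

{\rm (ii)} $|\widehat V^{\bS}(x)-V^{\bS}(x)|\le2\delta^{\bS}(x)$.
\end{lemma}

Lemma 1 is deterministic, so it also applies when $\bS$ and $x$ are chosen from
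the data. In that case $p_g$, $P(A)$ and $V^{\bS}(x)$ are evaluated at the
realized cut points and threshold.

\subsection{Estimation procedure}

The FMV filter uses $K$ slicings, with $S_1,\ldots,S_K$ slices. Write
$S_{\min}$ and $S_{\max}$ for the smallest and the largest of these numbers. As
in Yan \& Tang (2016), there are two cases.

If $Y$ has a continuous distribution function $F_Y$, the oracle slicing $\bS_k$
and the sample slicing $\widehat\bS_k$ have the respective cut points
\[
F_Y^{-1}(g/S_k)\quad\text{and}\quad
\widehat F_Y^{-1}(g/S_k)=Y_{(\lceil ng/S_k\rceil)},\qquad g=1,\ldots,S_k-1,
\]
where $Y_{(1)}<\cdots<Y_{(n)}$ are the order statistics. We disregard the null
event of ties. Each oracle slice has probability $1/S_k$, and each sample slice
contains at most $n/S_k+1$ observations.

If $Y$ is categorical or discrete, the slicings $\bS_k$ are prescribed in
advance, and we put $\widehat\bS_k=\bS_k$.

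In both cases the fused index and its two estimators are
\[
\omega_j^\circ=\sum_{k=1}^K\MV_j^{\bS_k},\qquad
\widehat\omega_j^\circ=\sum_{k=1}^K\widehat{\MV}_j^{\bS_k},\qquad
\widehat\omega_j=\sum_{k=1}^K\widehat{\MV}_j^{\widehat\bS_k}.
\]

\section{Theoretical properties}

Let $\cD$ index the active predictors, namely those on which the conditional
law of $Y$ given $X_1,\ldots,X_p$ depends. Let $\widehat\cD_{\rm oracle}$ and
$\widehat\cD$ index the $d_n$ largest values of $\widehat\omega_j^\circ$ and of
$\widehat\omega_j$, respectively. Write $F_j(x|y)=\PP(X_j\le x\mid Y=y)$. We
use the two conditions of Yan \& Tang (2016), which they adapted from Mai \&
Zou (2015).

\begin{itemize}
\item[(C1)] For some set $\cE\supset\cD$,
$\ \Delta=\min_k\{\min_{j\in\cE}\MV_j^{\bS_k}
-\max_{j\notin\cE}\MV_j^{\bS_k}\}>0$.
\item[(C2)] If $\PP\{Y\in[b_1,b_2)\}\le(1+\Delta)/S_{\min}$, then
$|F_j(x|y_1)-F_j(x|y_2)|\le\Delta/8$ for all $j$, all $x$ and all
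$y_1,y_2\in[b_1,b_2)$.
\end{itemize}

Under (C1) we have $0<\Delta\le1$. Where (C1) is not assumed, $\Delta$ may be
any number in $(0,1]$. Put
\[
\eta=Kp\,\min\bigl\{1,\ (7n)^{S_{\max}}\exp(-n\Delta^2/512)\bigr\}.
\]

\begin{theorem}
{\rm (i)} Under Condition {\rm (C2)},
\[
\PP\Bigl(\max_{1\le j\le p}|\widehat\omega_j-\omega_j^\circ|\le K\Delta/4\Bigr)
\ge1-\eta .
\]
The same bound holds for $\widehat\omega_j^\circ$ without {\rm (C2)}.

{\rm (ii) (Sure Screening Property)} Under Condition {\rm (C1)}, with
$d_n\ge|\cE|$,
\[
\PP(\cD\subset\widehat\cD_{\rm oracle})\ge1-\eta .
\]
If {\rm (C2)} also holds, then $\PP(\cD\subset\widehat\cD)\ge1-\eta$.
\end{theorem}

\begin{theorem}
{\rm (Ranking Consistency Property)} Suppose that {\rm (C1)} and {\rm (C2)}
hold for each $n$, and that $S_{\max}\log n+\log(Kp)=o(n\Delta^2)$. Then,
almost surely, for all large $n$,
\begin{equation}\label{gap}
\min_{j\in\cE}\widehat\omega_j-\max_{j\notin\cE}\widehat\omega_j
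\ge K\Delta/2>0 .
\end{equation}
\end{theorem}

Theorem 1 contains Theorem 1 of Yan \& Tang (2016), who assume in addition that
$S_{\max}\le c_0n^\kappa$ for a constant $c_0$. Indeed,
$\min\{1,t\}\le t^{1/S_{\max}}$ for $t\ge0$, so
\[
\eta\le7Kp\exp\Bigl\{-\frac{n\Delta^2}{512S_{\max}}+\log n\Bigr\}
\le7Kp\exp\Bigl\{-\frac{n^{1-\kappa}\Delta^2}{512c_0}+\log n\Bigr\},
\]
which is at most (\ref{target}) with $C=7$ and $c=1/(512c_0)$. Our tolerance
$K\Delta/4$ is also smaller than their $K\Delta$. We have supplied two things
that their printed statement omits. The right side of their part (i) lacks the
leading ``$1-$''. The requirement $d_n\ge|\cE|$ is used in their proof of part
(ii), and is explicit in Mai \& Zou (2015).

The bound $\eta$ also admits more predictors. Suppose that
$\Delta\ge n^{-\tau}$, $\kappa<1-2\tau$ and $\log(Kp)=O(n^\xi)$. Then
$\eta\to0$ for every $\xi<1-2\tau$, whereas (\ref{target}) gives the range
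$\xi<1-2\tau-\kappa$.

Since Yan \& Tang (2016) work with $p\ge n$, their assumption
$n^{\kappa-1}\log(Kp)=o(\Delta^2)$ implies the rate condition of Theorem 2.
Their other assumption, $n^{2\kappa-1}=o(\Delta^2)$, is not needed. They state
ranking consistency for $\cD$; this is the case $\cE=\cD$, which is the one
their proof treats. They also state it as a positive lower limit, and
(\ref{gap}) gives this when $K\Delta$ is bounded away from zero. In general the
gap has to be measured in units of $K\Delta$, because the population gap itself
may tend to zero.

\section{Discussion}

The proof is short because it never takes a conditional probability apart into
a numerator and a denominator. For the same reason, prescribed slicings require
no lower bound on the slice probabilities. Slicing at sample quantiles
multiplies the number of events in the union bound by $n^{S-1}$, and a bound of
the form (\ref{target}) has room for this factor. We have not tried to optimize
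the constants.

Condition (C2) enters only through Lemma 3 below, where it bounds the variance
lost by slicing. Any other assumption that bounds this loss could be used in
its place, with no change to Lemmas 1 and 2.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We use the inequality of Hoeffding (1963) in the following form. If $W$ is a
sum of at most $n$ independent random variables with values in $[0,1]$, then,
for $t>0$, each of $\PP(W-EW>t)$ and $\PP(EW-W>t)$ is at most $\exp(-2t^2/n)$.
The index $j$ is fixed in the three lemmas.

\bigskip
\noindent{\bf Proof of Lemma 1.}
(i) The integral $\int f\,d(P_n-P)$ is largest when $f$ equals $1$ on the cells
where $P_n$ exceeds $P$ and $0$ on the others. It is therefore at most
$\delta^{\bS}(x)$. For the opposite sign, replace $f$ by $1-f$.

(ii) Put $Z=I(X_j\le x)$. The between-slice variance of $Z$ is its total
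variance minus its within-slice variance, that is,
\[
V^{\bS}(x)=\min_{u\in[0,1]}\int(Z-u)^2\,dP
-\min_{h\in[0,1]^S}\int(Z-h_G)^2\,dP .
\]
The same formula with $P_n$ gives $\widehat V^{\bS}(x)$. By (i), replacing $P$
by $P_n$ changes each integral, and hence each minimum, by at most
$\delta^{\bS}(x)$. \hfill$\Box$

\begin{lemma}
Let $\bT$ be a slicing with $S$ slices that is either nonrandom or has all its
cut points among $Y_1,\ldots,Y_n$. For $\epsilon>0$,
\[
\PP\Bigl\{\max_{1\le i\le n}\delta^{\bT}(X_{ij})>\epsilon\Bigr\}
\le(4n)^S\exp(4\epsilon S-2n\epsilon^2).
\]
\end{lemma}

\noindent{\bf Proof of Lemma 2.}
To specify a union of cells $A$, choose the index $i$ of the threshold
$X_{ij}$, a subset of the $2S$ cell labels and, if $\bT$ is random, the indices
of $S-1$ responses which, once sorted, serve as cut points. There are at most
$(4n)^S$ choices, and they include every set that occurs in
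$\max_i\delta^{\bT}(X_{ij})$.

Fix one choice in advance, and condition on the observations that it names, of
which there are at most $S$. The set $A$ is now fixed. The named observations
contribute at most $S$ to
\[
n\{P_n(A)-P(A)\}=\sum_{l=1}^n\bigl[I\{(X_{lj},Y_l)\in A\}-P(A)\bigr],
\]
and the remaining terms are independent centered indicators. If $n\epsilon>S$,
Hoeffding's inequality gives
\[
\PP\{P_n(A)-P(A)>\epsilon\}\le\exp\{-2(n\epsilon-S)^2/n\}
\le\exp(4\epsilon S-2n\epsilon^2).
\]
If $n\epsilon\le S$, the last expression exceeds $1$, so it is still an upper
bound. Now sum over the choices. \hfill$\Box$

\begin{lemma}
Suppose that $F_Y$ is continuous, {\rm (C2)} holds and $S_k\le n$. For every
$x$,
\[
|V^{\widehat\bS_k}(x)-V^{\bS_k}(x)|\le\Delta/8+\delta^{\widehat\bS_k}(x).
\]
\end{lemma}

\noindent{\bf Proof of Lemma 3.}
Write $S=S_k$ and $m(y)=F_j(x|y)$. For any slicing $\bT$ with $S$ slices, let
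$v_g=\var\{m(Y)\mid G=g\}$ under $P$, with $v_g=0$ if $p_g=0$. Since
$P(X_j\le x\mid G)=E\{m(Y)\mid G\}$, the variance lost by slicing is
\begin{equation}\label{loss}
\var\{m(Y)\}-V^{\bT}(x)=\sum_{g=1}^Sp_gv_g\ge0 .
\end{equation}
As $F_Y$ is continuous, any two points of the $g$th slice can be joined in at
most $\lfloor Sp_g\rfloor+1$ steps, each spanning an interval of probability
less than $1/S$. Condition (C2), applied to a slightly longer half-open
interval, shows that each step changes $m$ by at most $\Delta/8$. The
oscillation $r_g$ of $m$ on the slice thus satisfies
$r_g\le(Sp_g+1)\Delta/8$. Also $v_g\le r_g^2/4\le r_g/4$, because $r_g\le1$.
Summing over $g$ gives
\[
\sum_{g=1}^Sv_g\le S\Delta/16 .
\]
For $\bT=\bS_k$ we have $p_g=1/S$, so (\ref{loss}) is at most $\Delta/16$. For
$\bT=\widehat\bS_k$ we have $\widehat p_g\le1/S+1/n\le2/S$, so Lemma 1(i) with
$f=v_G$ shows that (\ref{loss}) is at most
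\[
\sum_{g=1}^S\widehat p_gv_g+\delta^{\widehat\bS_k}(x)
\le\Delta/8+\delta^{\widehat\bS_k}(x).
\]
Both losses lie between $0$ and this bound, so they differ by no more than the
bound. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem 1.}
(i) Fix $j$ and $k$, put $S=S_k$, and let $\bT$ be either $\bS_k$ or, under
(C2), $\widehat\bS_k$. By a union bound over the $Kp$ pairs $(j,k)$, it
suffices to show that
\begin{equation}\label{one}
\PP\bigl(|\widehat{\MV}_j^{\bT}-\MV_j^{\bS_k}|>\Delta/4\bigr)
\le(7n)^S\exp(-n\Delta^2/512).
\end{equation}
We may assume that $S\le n$, since otherwise the right side exceeds $1$. Take
$\epsilon=\Delta/32$, so that $4e^{4\epsilon}<5$. Apply Lemma 2, and apply
Hoeffding's inequality to the independent variables $V^{\bS_k}(X_{ij})$. We
obtain
\[
\max_i\delta^{\bT}(X_{ij})\le\epsilon\quad\text{and}\quad
\Bigl|\frac1n\sum_{i=1}^nV^{\bS_k}(X_{ij})-\MV_j^{\bS_k}\Bigr|\le\epsilon ,
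\]
except with probability at most
$\{(5n)^S+2\}e^{-2n\epsilon^2}\le(7n)^Se^{-n\Delta^2/512}$. When these two
inequalities hold, Lemma 1(ii), together with Lemma 3 if $\bT\ne\bS_k$, gives
\[
|\widehat V^{\bT}(X_{ij})-V^{\bS_k}(X_{ij})|\le3\epsilon+\Delta/8,
\qquad i=1,\ldots,n .
\]
Averaging over $i$ and using (\ref{mv}), we get
$|\widehat{\MV}_j^{\bT}-\MV_j^{\bS_k}|\le4\epsilon+\Delta/8=\Delta/4$. This
proves (\ref{one}).

(ii) By (C1), $\omega_j^\circ-\omega_l^\circ\ge K\Delta$ whenever $j\in\cE$ and
$l\notin\cE$. The event in (i) therefore implies (\ref{gap}). Since
$d_n\ge|\cE|$, it implies $\cD\subset\cE\subset\widehat\cD$. The same argument
applies to $\widehat\omega_j^\circ$ and $\widehat\cD_{\rm oracle}$.
\hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem 2.}
We have just shown that (\ref{gap}) fails with probability at most $\eta$. The
rate condition gives $\eta\le n^{-2}$ for all large $n$, and the
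Borel--Cantelli lemma completes the proof. \hfill$\Box$

\section*{References}
\begin{description}

\item Cui, H., Li, R., \& Zhong, W. (2015). Model-free feature screening for
ultrahigh dimensional discriminant analysis. {\sl J. Am. Statist. Assoc.}
{\bf 110}, 630--641.

\item Deng, L., \& Zhang, Y. (2022). Model-free, monotone invariant and
computationally efficient feature screening with data-adaptive threshold.
arXiv:2207.13522.

\item Fan, J., \& Lv, J. (2008). Sure independence screening for ultrahigh
dimensional feature space. {\sl J. R. Statist. Soc. B} {\bf 70}, 849--911.

\item Floyd, S., \& Warmuth, M. (1995). Sample compression, learnability, and
the Vapnik--Chervonenkis dimension. {\sl Machine Learning} {\bf 21}, 269--304.

\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random
variables. {\sl J. Am. Statist. Assoc.} {\bf 58}, 13--30.

\item Hsing, T., \& Carroll, R. J. (1992). An asymptotic theory for sliced
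inverse regression. {\sl Ann. Statist.} {\bf 20}, 1040--1061.

\item Lugosi, G., \& Nobel, A. (1996). Consistency of data-driven histogram
methods for density estimation and classification. {\sl Ann. Statist.}
{\bf 24}, 687--706.

\item Mai, Q., \& Zou, H. (2015). The fused Kolmogorov filter: a nonparametric
model-free screening method. {\sl Ann. Statist.} {\bf 43}, 1471--1497.

\item Yan, X.-D., \& Tang, N.-S. (2016). Fused mean-variance filter for feature
screening. arXiv:1612.08363.

\item Yan, X., Tang, N., Xie, J., Ding, X., \& Wang, Z. (2018). Fused
mean-variance filter for feature screening. {\sl Comput. Statist. Data Anal.}
{\bf 122}, 18--32.

\item Zhang, S., Dang, X., Nguyen, D., Wilkins, D., \& Chen, Y. (2019).
Estimating feature-label dependence using Gini distance statistics.
arXiv:1906.02171.

\end{description}
\end{document}
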